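# A Single Near-Optimal Mechanism for Every Analyst Decision Tree in Adaptive Data Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst who reuses a dataset walks down a decision tree: each node holds a query, and earlier answers determine which branch is taken. For every tree, we determine up to logarithmic factors the minimax error of answering such an analyst's linear queries from $n$ samples. The error is governed by a rank of the tree that accounts for the number of forks, their width, and their spacing. We then show that one polynomial-time mechanism attains this error on all trees at once, without being told anything about the tree beyond a bound on its depth. Its confidence intervals are valid for every analyst. The matching lower bound holds even for computationally unbounded mechanisms that know the tree and every query in it.

## 1 Introduction

Data analysis seldom follows a script. An analyst runs a few tests, looks at the results, and then decides what to run next. Gelman and Loken [2014] call the set of analyses that might have been run a garden of forking paths. Because the path depends on the data, classical confidence intervals can fail along it. We would like to know how much accuracy a given garden must cost, and how to pay no more than that.

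The worst case is now understood. Dwork et al. [2015b] and Bassily et al. [2016] used differential privacy to answer $k$ adaptive queries with error $\tilde O(k^{1/4}/\sqrt n)$. Gribelyuk et al. [2026] recently improved this to $\tilde O(1/\sqrt n+\sqrt k/n)$, matching the lower bounds that originate with Hardt and Ullman [2014] and Steinke and Ullman [2015]. These bounds treat every query as a fresh opportunity for the analyst to change course.

Other work gives better bounds for restricted analysts. Examples include analysts with few rounds of adaptivity [Dwork et al., 2015b], analysts whose choices have short descriptions [Dwork et al., 2015a], and analysts with stable dynamics [Zrnic and Hardt, 2019]. Different restrictions call for different mechanisms, which has motivated static analysis of the analyst's program in order to choose one [Liu et al., 2026]. Rogers et al. [2020] showed how to certify the answers of any heuristic, but the resulting intervals are only as good as the heuristic.

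Our starting point is the empirical study of Anonymous [2018]. It ran several mechanisms against a two-round analyst and a multi-round tracing analyst, and found that their ranking reversed. Its authors pointed out the lack of a mechanism that adapts to the workload by itself. They also proposed a heuristic, Query-dependent Sample Splitting, which came second against both analysts, and they left its analysis open.

We show that a mechanism of the kind they asked for exists, and that it can be built from the idea behind their heuristic. It competes, on every decision tree, with the best mechanism designed for that tree.

We work with linear (statistical) queries. The mechanism holds $n$ i.i.d. records from an unknown distribution $\mathcal D$ on $\mathcal X$. A query is a function $\phi:\mathcal X\to[0,1]$, and its answer should be close to its mean under $\mathcal D$.

### 1.1 Contributions

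**The error of every tree.** A tree contains an *$(r,b)$-thicket* if an analyst walking down it can make $r$ successive choices of $b$ bits each, spaced $rb$ queries apart (Definition 1.2). Let

$$
\Delta_n(T)=\frac1{\sqrt n}+\max_{(r,b)}\ \min\left\{\frac{r\sqrt b}{n},\ \sqrt{\frac rn},\ 1\right\},
\tag{1}
$$

where the maximum is over the thickets in $T$, and is zero if there are none. We prove that the minimax error for analysts who follow $T$ is $\Delta_n(T)$, up to factors polylogarithmic in $n$ and the depth of $T$. These factors do not depend on the number of nodes.

**One mechanism for all trees.** Our mechanism takes only the data, a bound on the number of queries, and a confidence level. It reports intervals that are valid for every analyst and have width $\tilde O(\Delta_n(T))$ whenever the analyst follows $T$ (Theorem 2.1). The main new idea is to split the population, as well as the sample. Parts of the population that the current batch represents badly are handed to smaller batches, which are replaced more often.

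**One analyst strategy for all mechanisms.** Inside any thicket we build a tracing strategy that defeats every mechanism. It forces error $\Omega(\Delta_n(T)/\log 2k)$ on a tree of depth $k$ (Theorem 3.1).

**Scope.** The benchmark for a tree is the worst case over the queries placed at its nodes. It gives no credit for special structure in the queries themselves. Section 3.2 shows that a mechanism that only evaluates queries on its records cannot match a benchmark tailored to the actual queries. We have not optimized constants or logarithmic factors.

### 1.2 Preliminaries

We write $\mathcal D[f]$ for the mean of $f$ under $\mathcal D$ and $S[f]$ for its average over a sample $S$. For a set $A$, we write $\mathcal D[A]=\mathcal D[1_A]$ and $S[A]=S[1_A]$. Trees are finite and rooted. Two nodes are *incomparable* if neither is a descendant of the other. The privacy tools we use are in Appendix A.

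**Definition 1.1.** An analyst *follows* $T$ if a query $\phi_v$ is assigned to each non-root node $v$ before the sample is drawn, and the interaction is a walk from the root. At each step the analyst moves to a child $v$ of the current node and asks $\phi_v$. The choice of child may depend arbitrarily on $\mathcal D$, private coins, and all previous answers.

**Definition 1.2.** For integers $M\ge2$ and $L\ge1$, define the *rank* $\mathrm{rk}_{M,L}$ recursively. Every node has rank at least $0$. A node $v$ has rank at least $i+1$ exactly when it has $M$ pairwise incomparable descendants, each at distance at least $L$ from $v$ and each of rank at least $i$. For integers $r,b\ge1$, the tree *contains an $(r,b)$-thicket* if $\mathrm{rk}_{2^b,\,rb}(\text{root})\ge r$.

Rank never increases along a walk. On binary trees, $\mathrm{rk}_{2,1}$ is the Horton–Strahler number (counted from zero), or the rank of Ehrenfeucht and Haussler [1989].

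## 2 Confidence Intervals for an Unknown Decision Tree

**Theorem 2.1.** *For all $n,k\ge1$ and $\beta\in(0,1/2]$, there is a mechanism that answers the $t$-th query $\phi_t$ with an interval $a_t\pm\alpha_t$ and has the following properties.*

1. *For every $\mathcal D$ and every analyst asking at most $k$ queries, with probability at least $1-\beta$ we have $|a_t-\mathcal D[\phi_t]|\le\alpha_t$ for all $t$.*
2. *If the analyst follows a tree $T$ of depth at most $k$, then with probability at least $1-\beta$ all intervals are correct and*
$$\max_t\alpha_t\le\Delta_n(T)\cdot\mathrm{polylog}(nk/\beta).$$

*The mechanism does not depend on $T$. It evaluates queries only on its $n$ records and runs in time $\mathrm{poly}(n,k,\log(1/\beta))$.*

The proof is in Appendix C.2. We now describe the two components of the mechanism.

**A holdout that checks guesses.** The first component has the interface of Thresholdout [Dwork et al., 2015a] and of Guess and Check [Rogers et al., 2020].

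**Lemma 2.2.** *Let $B,K\ge1$ and $\tau,\beta\in(0,1/2]$. There is an efficient algorithm that uses*
$$\left(\sqrt B/\tau+1/\tau^2\right)\mathrm{polylog}(BK/\tau\beta)$$
*records and receives up to $K$ adaptively chosen pairs $(f,g)$, with $f:\mathcal X\to[0,1]$ and $g\in\mathbb R$. With probability at least $1-\beta$, until it has issued $B$ corrections, it responds to every pair in one of two ways:*

- *it accepts, and $|g-\mathcal D[f]|\le\tau$; or*
- *it issues a correction $a$, with $|a-\mathcal D[f]|\le\tau/4$, and $|g-\mathcal D[f]|\ge\tau/2$.*

The construction is the hierarchy of Gribelyuk et al. [2026] with a sparse-vector test on its output, and we claim no novelty for it. Appendix B proves the exact form we need. To *measure* $\mathcal D[f]$ means to submit $(f,3)$, which forces a correction.

**Layered Sample Splitting.** Query-dependent Sample Splitting answers from one batch until a holdout objects, and then moves to another. So does the earlier algorithm of Dwork et al. [2015b] for few rounds of adaptivity. We make three changes.

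1. When the holdout objects, we reweight the batch. Points of $\mathcal X$ whose weight grows too large are handed to the next layer.
2. A batch is declared spoiled only when it misrepresents a set of substantial mass. Layer $j$ is responsible for mass at most $2^{-j}$, so deeper layers can use smaller batches.
3. After a batch is spoiled, the holdout answers for a fixed number of queries before a new batch is opened. A rapid burst of forks therefore costs only one batch per layer.

The mechanism has integer parameters $J,R\ge1$. Put $\tau=2^{-J}$ and $F=R/\tau$. For $j=0,\dots,J-1$, put

$$
p_j=2^{-j},\qquad r_j=R\,2^j,\qquad b_j=(p_j/\tau)^2,\qquad
m_j=\left\lceil\frac{32}{p_j}\Big(290\,b_j\ln(3k)+\ln\frac{4F}\beta\Big)\right\rceil .
$$

Note that $r_j\sqrt{b_j}=F$. Layer $j$ owns $2r_j$ batches of $m_j$ records. It also owns a holdout from Lemma 2.2 with tolerance $\tau$, $B=1200F^2$, $K=k+B$, and failure probability $\beta/(2J)$. All these sets of records are disjoint.

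---

**Algorithm 1** $\mathrm{Layer}_j(\phi,A)$, for a query $\phi$ and a set $A\subseteq\mathcal X$

The layer works in *epochs*. An epoch starts with an unused, unspoiled batch $S$ and the function $w\equiv0$ on $\mathcal X$. The symbol $A^+$ always denotes the current set $\{x:|w(x)|\ge17\}$.

1. If $S[A]>2p_j$, mark the batch *spoiled*.
2. While the batch is not spoiled:
   - (a) Let $f=\phi\cdot1_{A\setminus A^+}$ and $g=S[wf]$. Submit $(f,g)$ to the holdout.
   - (b) If it accepts, return $g+\mathrm{Layer}_{j+1}(\phi,A^+)$.
   - (c) If it issues a correction $a$, *update* $w\leftarrow w+\frac{\tau}{4p_j}\,\mathrm{sign}(a-g)\,f$. Then measure $\mathcal D[A^+]$, and mark the batch spoiled if the result exceeds $3p_j/8$.
3. Measure $\mathcal D[\phi 1_A]$ and return the result. If this step has now run $r_jb_j$ times in the epoch, *switch*: layers $j,\dots,J-1$ all start new epochs. The $r_j$-th switch made by layer $j$ instead halts the mechanism.

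---

The answer to $\phi$ is $\mathrm{Layer}_0(\phi,\mathcal X)$, where $\mathrm{Layer}_J\equiv0$. The mechanism also halts if a holdout stops responding. All functions and sets need to be stored only on the records.

**Theorem 2.3.** *Layered Sample Splitting uses $(R/\tau^2)\,\mathrm{polylog}(kR/\tau\beta)$ records. For every analyst asking at most $k$ queries, with probability at least $1-\beta$ every answer it gives has error at most $(J+1)\tau$. If the analyst follows a tree of depth at most $k$ that contains no $(r_j,b_j)$-thicket for any $j<J$, then with probability at least $1-\beta$ this accuracy holds and the mechanism never halts.*

The proof is in Appendix C.1. Its main step shows that each switch lowers a rank of the analyst's position in the tree. The paths that preserve the rank are few enough for a fresh batch to serve all of them. This use of a rank as a potential is in the spirit of Littlestone [1988]. The updates are mistake-driven, as in Hardt and Rothblum [2010], and they increase the least-squares importance-fitting objective of Kanamori et al. [2009].

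**Comparison with earlier bounds.** An $(r,b)$-thicket forces depth at least $r^2b$. Hence $\Delta_n(T)\le1/\sqrt n+\sqrt k/n$, which recovers the rate of Gribelyuk et al. [2026]. A thicket also forces a path with $r$ forks, which recovers the $\tilde O(\sqrt{r/n})$ bound for $r$ rounds. Finally, it forces $2^{rb}$ leaves, so Theorem 2.1 is never worse than the description-length bound, up to logarithmic factors. Section 3.2 gives a tree on which it beats all three by a polynomial factor. The bound of Nikolov and Tang [2026], in terms of a factorization norm of the queries, is complementary: it depends on what the queries are rather than on how they are chosen.

## 3 Analyst Strategies and the Limits of All Mechanisms

### 3.1 A tracing strategy for thickets

**Theorem 3.1.** *There is a constant $c>0$ such that the following holds for every $n$ and every tree $T$ of depth $k\ge1$. There are a finite domain, queries $(\phi_v)$, and a distribution over pairs ($\mathcal D$, analyst following $T$) against which every mechanism with $n$ records has, with probability at least $1/3$, error at least*
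$$c\,\Delta_n(T)/\log(2k)$$
*on some query. This holds even if the mechanism is computationally unbounded and knows $T$, all the queries $(\phi_v)$, the current node, and the distribution over pairs.*

The proof is in Appendix C.3. The strategy identifies sampled records by correlating them with the answers. It uses the forks of a thicket to steer toward queries that are blank on those records.

It builds on fingerprinting codes [Tardos, 2003; Bun et al., 2014] and their interactive versions [Hardt and Ullman, 2014; Steinke and Ullman, 2015]. We also use clipped scores [Dwork et al., 2015c] and an integration by parts as in the score attack of Cai et al. [2023].

Two difficulties are specific to our setting. Identified records must wait in a queue, since forks are rare and each can remove only a few of them. Also, the mechanism sees the future queries on every branch and can try to steer the analyst.

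### 3.2 Examples

**Two-round and tracing analysts.** The two-round analyst of Anonymous [2018] follows a path that ends in a single wide fork. All thickets have $r=1$, so $\Delta_n\le2/\sqrt n$. An unrestricted tracing analyst follows a complete tree, for which $\Delta_n=\Theta(1/\sqrt n+\min\{\sqrt k/n,1\})$. Our mechanism is near-optimal for both, with no tuning.

**The width of the forks matters.** Suppose the analyst makes $r$ decisions of $b$ bits each, and each is followed by at least $rb$ queries. This tree contains an $(r,b)$-thicket. Any $(r',b')$-thicket in it has $r'\le r$ and $r'b'\le rb$, so $(r,b)$ attains the maximum in (1). With $r=n^{1/2}$, $b=n^{1/4}$ and $k=n^2$, the minimax error is $\tilde\Theta(n^{-3/8})$. The best of the three earlier bounds is $\tilde O(n^{-1/4})$.

**So does their timing.** Consider $n^2$ queries and $n$ binary decisions. If the decisions are evenly spaced, the tree contains an $(n,1)$-thicket, and every mechanism has error $\Omega(1/\log n)$. If they all occur in the first $n$ steps, any thicket with $r\ge2$ has $(r-1)rb\le n$, and the error is $\tilde O(1/\sqrt n)$. The two trees have the same depth, the same number of leaves, and the same number of rounds. No bound in terms of those three quantities can be tight for both.

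**A stronger benchmark is out of reach.** The hard distributions for the evenly spaced tree are supported on $\mathrm{poly}(n)$ points. Set every query to zero outside the support. A mechanism that only evaluates queries on its records sees no change, so its error remains $\Omega(1/\log n)$. A mechanism tailored to the modified queries can treat the domain as having size $\mathrm{poly}(n)$. It then obtains error $\tilde O(n^{-1/3})$ by private multiplicative weights [Bassily et al., 2016]. It remains open which benchmarks between this one and ours admit a single near-optimal mechanism. Gardens whose paths may merge are a natural next case.

## A Omitted Privacy Definitions and Tools

An interactive algorithm is $(\epsilon,\delta)$-differentially private (DP) if, for every adversary, every two datasets differing in one record, and every set $E$ of views of the adversary, the two probabilities of $E$ satisfy $\Pr[E]\le e^\epsilon\Pr'[E]+\delta$. A function of the dataset has sensitivity $\Delta$ if changing one record changes its value by at most $\Delta$.

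**Fact A.1** (Sparse vector; Dwork and Roth, 2014, Section 3.6). *Given a threshold $\theta$, integers $c,K\ge1$, and $\epsilon,\delta,\beta\in(0,1)$, there is an $(\epsilon,\delta)$-DP algorithm with the following behavior. It receives up to $K$ adaptively chosen functions $u$ of sensitivity $\Delta$. On each it either stays silent, or fires and releases a number. It stops after $c$ firings. With probability at least $1-\beta$, silence implies $|u|\le\theta+\gamma$, while firing implies $|u|\ge\theta-\gamma$ and a released number within $\gamma$ of $u$. Here*
$$\gamma=O\big(\Delta\sqrt{c\ln(2/\delta)}\,\ln(2K/\beta)/\epsilon\big).$$

**Fact A.2** (Lyu, 2022; Vadhan and Zhang, 2023). *An $(\epsilon_1,\delta)$-DP and an $(\epsilon_2,\delta)$-DP interactive algorithm, run with independent coins and arbitrarily interleaved queries, are together $(\epsilon_1+\epsilon_2,2\delta)$-DP.*

The next lemma is a standard multiplicative form of the monitor argument of Bassily et al. [2016].

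**Lemma A.3.** *Let $\epsilon\le1/4$, and let an $(\epsilon,\delta)$-DP algorithm on $S\sim\mathcal D^m$ output $h:\mathcal X\to[0,1]$. For an integer $Q\ge1$, put $\xi=2Q\delta+8\ln(Q+1)/(\epsilon m)$. Each of the inequalities*
$$\mathcal D[h]\le e^{2\epsilon}S[h]+\xi,\qquad \mathcal D[h]\ge e^{-2\epsilon}S[h]-\xi$$
*fails with probability at most $1/Q$.*

*Proof.* Run the algorithm on independent samples $S_1,\dots,S_Q$, obtaining $h_1,\dots,h_Q$. Let $u_t=\mathcal D[h_t]-e^{2\epsilon}S_t[h_t]$, and add a dummy index with $h_0\equiv0$ and $u_0=0$. Select $t^*$ with probability proportional to $\exp(\epsilon m u_t/4)$.

Given the $h_t$, the scores have sensitivity at most $2/m$. So $(t^*,h_{t^*})$ is $(2\epsilon,\delta)$-DP in the combined sample. Exchange the $i$-th record of $S_t$ with a fresh draw, sum over $t$, and average over $i$. This gives
$$\mathbb E\,\mathcal D[h_{t^*}]\le e^{2\epsilon}\,\mathbb E\,S_{t^*}[h_{t^*}]+Q\delta,$$
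and the same inequality with $\mathcal D$ and $S_{t^*}$ interchanged.

Thus $\mathbb E u_{t^*}\le Q\delta$. The utility bound for the exponential mechanism gives $\mathbb E\max_tu_t\le Q\delta+4\ln(Q+1)/(\epsilon m)=\xi/2$. If $\Pr[u_1>\xi]>1/Q$, then $\mathbb E\max_tu_t\ge(1-1/e)\xi$, a contradiction. For the second inequality, use the scores $e^{-2\epsilon}S_t[h_t]-\mathcal D[h_t]$. ∎

## B Omitted Bounds for the Holdout

We prove Lemma 2.2. The hierarchy of blocks and the coupled updates are those of Gribelyuk et al. [2026].

Let $d=\max\{1,\lceil\log_2B\rceil\}$, and set
$$
\gamma=\frac{\tau}{16d+8},\quad
\kappa=\min\left\{\frac{\gamma}{8\sqrt{d+1}},\frac{2^{-d/2}}4\right\},\quad
Q=\left\lceil\frac{8(d+1)}\beta\right\rceil,\quad
\delta=\frac{\gamma}{128(d+1)Q}.
$$
Take independent blocks $S_0,\dots,S_d$ of $m$ records each. Block $\ell$ has a function $w_\ell:\mathcal X\to\mathbb R$, initially zero.

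Let $H$ be the Huber function: $H(z)=z^2/2$ for $|z|\le1$ and $H(z)=|z|-1/2$ otherwise. The estimate of block $\ell$ is
$$e_\ell(f)=S_\ell\big[(1+H'(w_\ell))f\big].$$
For fixed $w_\ell$ and $f$, it has sensitivity $2/m$.

For $\ell=1,\dots,d+1$, let $V_\ell$ be an instance of Fact A.1 that allows $2^{\ell-1}$ firings and $K+2^d$ tests, with privacy parameters $(\kappa2^{\ell/2}/3,\delta)$. Its threshold is $3\gamma$ for $\ell\le d$ and $3\tau/4$ for $\ell=d+1$.

---

**Algorithm 2** The holdout, on input $(f,g)$

1. For $\ell=1,\dots,d$, give $e_\ell(f)-e_{\ell-1}(f)$ to $V_\ell$. If $V_\ell$ fires with a number of sign $\sigma$, set
$$w_\ell\leftarrow w_\ell-\sigma\gamma f,\qquad w_{\ell-1}\leftarrow w_{\ell-1}+\sigma\gamma f/2 .$$
After such an update, abort if $V_\ell$ has used all its firings, and otherwise restart step 1.
2. After a pass with no firing, give $e_d(f)-g$ to $V_{d+1}$. Accept if it is silent. Otherwise issue $g$ plus the released number as the correction.

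---

Choose $m=\mathrm{polylog}(BK/\tau\beta)/(\kappa\gamma)$ large enough that:

- all the $V_\ell$ are $\gamma$-accurate, except with total probability $\beta/4$;
- $2Ke^{-2m\gamma^2}\le\beta/4$;
- $\xi:=4Q\delta+8\ln(Q+1)/(\kappa m)\le\gamma/(16(d+1))$.

The total $(d+1)m$ is then as claimed in the lemma.

**Firings raise a potential.** Define
$$\Phi_\ell=\mathcal D[w_\ell]-S_\ell[w_\ell+H(w_\ell)],\qquad \Psi=\sum_{\ell=0}^d2^{-\ell}\Phi_\ell .$$
Since $H'$ is 1-Lipschitz, adding $zf$ to $w_\ell$ changes $\Phi_\ell$ by at least $z(\mathcal D[f]-e_\ell(f))-z^2/2$.

When an accurate $V_\ell$ with $\ell\le d$ fires, we have $\sigma(e_\ell(f)-e_{\ell-1}(f))\ge2\gamma$. In the change of $\Psi$ the two terms containing $\mathcal D[f]$ cancel. So $\Psi$ increases by at least
$$2^{-\ell}\big(\gamma\sigma(e_\ell(f)-e_{\ell-1}(f))-3\gamma^2/4\big)\ge2^{-\ell}\gamma^2 .$$
An abort therefore implies $\Psi\ge\gamma^2/2$ at the end of the run.

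**Privacy bounds the potential.** Only $V_\ell$ and $V_{\ell+1}$ read $S_\ell$. By Fact A.2, the final $w_\ell$ is $(\epsilon_\ell,2\delta)$-DP in $S_\ell$, where $\epsilon_\ell=\kappa2^{\ell/2}\le1/4$. The firing limits give $|w_\ell|\le\gamma2^\ell$.

Apply Lemma A.3 to the positive and negative parts of $w_\ell/(\gamma2^\ell)$, and use $e^{2\epsilon_\ell}-1\le4\epsilon_\ell\le1$. Except with probability $\beta/4$, for all $\ell$,
$$\Phi_\ell\le S_\ell\big[4\epsilon_\ell|w_\ell|-H(w_\ell)\big]+2\gamma2^\ell\xi\le8\epsilon_\ell^2+2\gamma2^\ell\xi .$$
Hence $\Psi\le(d+1)(8\kappa^2+2\gamma\xi)\le\gamma^2/4$, and there is no abort. In particular, $V_1$ never fires and $w_0$ stays zero.

**Accuracy.** Consider the run with the same data and coins in which $V_1$ is replaced by a test that is always silent. That run never reads $S_0$. By Hoeffding's inequality, all its queries satisfy $|S_0[f]-\mathcal D[f]|\le\gamma$, except with probability $\beta/4$. When $V_1$ never fires, the two runs coincide.

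A silent pass gives $|e_\ell(f)-e_{\ell-1}(f)|\le4\gamma$ for each $\ell\le d$. So at step 2 we have $|e_d(f)-\mathcal D[f]|\le(4d+1)\gamma$. Since $(4d+2)\gamma=\tau/4$, the accuracy of $V_{d+1}$ yields both guarantees of Lemma 2.2. ∎

## C Omitted Proofs

### C.1 Proof of Theorem 2.3

The batches of layer $j$ contain $2r_jm_j=O((R/\tau^2)\log(kF/\beta))$ records, because $r_jb_j/p_j=R/\tau^2$. Its holdout uses $(R/\tau^2)\,\mathrm{polylog}(kR/\tau\beta)$ records, because $\sqrt B=O(R/\tau)$. This proves the bound on the sample size.

Let $G$ be the event that all $J$ holdouts meet the guarantee of Lemma 2.2. The rest of the system accesses each holdout only through its responses, so $\Pr[G]\ge1-\beta/2$.

**Lemma C.1.** *During an epoch of layer $j$, its input sets $A$ increase, its sets $A^+$ increase, and $w$ vanishes outside the current $A$. On $G$, every input set has $\mathcal D[A]\le p_j$.*

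*Proof.* We use induction on $j$. For $j=0$, every input set is $\mathcal X$.

Suppose the claims about input sets hold for layer $j$. An update is supported on $A\setminus A^+$. Hence $w$ vanishes outside the current $A$, and $w(x)$ is frozen once $x$ enters $A^+$. So $A^+$ increases and is contained in $A$.

Each epoch of layer $j+1$ lies within an epoch of layer $j$, so the input sets of layer $j+1$ increase. Layer $j+1$ is called only while the batch of layer $j$ is unspoiled. On $G$, this implies $\mathcal D[A^+]\le3p_j/8+\tau/4\le p_j/2$, since $p_j\ge2\tau$. ∎

For a given query, the sets on which the layers estimate $\phi$ partition $\mathcal X$, apart from any set passed to $\mathrm{Layer}_J$. On $G$, that set has mass at most $\tau$ and each layer errs by at most $\tau$. So the total error is at most $(J+1)\tau$. This argument applies to every analyst.

It remains to show that the mechanism does not halt. Say that a batch $S$ of layer $j$ *misrepresents* a set $C$ if
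$$\mathcal D[C]\le p_j\ \text{ and }\ S[C]>2p_j,\qquad\text{or}\qquad \mathcal D[C]>p_j/4\ \text{ and }\ S[C]\le p_j/8 .$$
By the multiplicative Chernoff bounds, a fixed set is misrepresented with probability at most $e^{-m_jp_j/32}$.

**Lemma C.2.** *On $G$, an epoch of layer $j$ has at most $288b_j$ updates. At the moment its batch becomes spoiled, the batch misrepresents $A$ or $A^+$.*

*Proof.* Write $p=p_j$ and $\eta=\tau/(4p)$. Let
$$\Phi=\mathcal D[w]-\tfrac12S[w^2],$$
which is zero at the start of the epoch.

At an update with sign $\sigma$, Lemma 2.2 gives $\sigma(\mathcal D[f]-S[wf])\ge\tau/2$. Step 1 gives $S[f^2]\le S[A]\le2p$. So $\Phi$ increases by
$$\eta\sigma\big(\mathcal D[f]-S[wf]\big)-\tfrac12\eta^2S[f^2]\ \ge\ \frac{\eta\tau}2-\eta^2p=\frac{\tau^2}{16p}.$$
Freezing ensures $|w|\le18$, so Lemma C.1 gives $\Phi\le\mathcal D[w]\le18p$. Hence there are at most $288p^2/\tau^2=288b_j$ updates.

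Since $\Phi\ge0$, we also have $S[w^2]\le36p$. Therefore $S[A^+]\le36p/17^2<p/8$ throughout the epoch. If the batch is spoiled in step 2(c), then $\mathcal D[A^+]>3p/8-\tau/4\ge p/4$, so $A^+$ is misrepresented. If it is spoiled in step 1, then $A$ is misrepresented. ∎

Layer $j$ has at most $1+\sum_{i\le j}(r_i-1)\le2r_j$ epochs, so it never runs out of batches. On $G$, its holdout issues at most
$$2r_j(576b_j+r_jb_j)\le1154F^2<B$$
corrections and at most $k$ acceptances. Thus, on $G$, the mechanism can halt only because some layer $j$ makes $r_j$ switches.

Now suppose the analyst follows $T$, and write $\mathrm{rk}_j=\mathrm{rk}_{2^{b_j},\,r_jb_j}$.

**Lemma C.3.** *Outside an event of probability at most $\beta/2$, the following holds on $G$. Whenever an epoch of layer $j$ starts with the analyst at node $v$ and ends with a switch by layer $j$ at node $u$, we have $\mathrm{rk}_j(u)<\mathrm{rk}_j(v)$.*

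*Proof.* Fix $j$ and an epoch number. Condition on the node $v$ at which this epoch starts, and on all records and coins of layers $0,\dots,j-1$, including those not yet used. The batch $S$ of this epoch has not been read, so it is still distributed as $\mathcal D^{m_j}$.

Let $W$ be the set of descendants of $v$ at distance at least $r_jb_j$ that have the same rank as $v$. The members of $W$ with no proper descendant in $W$ are pairwise incomparable. There are fewer than $2^{b_j}$ of them, since otherwise $v$ would have larger rank. Call the paths from $v$ to these nodes *critical*. Every node of $W$ lies on a critical path.

No layer uses the output or the state of a deeper layer to update its own state. So we can simulate layers $0,\dots,j-1$ along any path of $T$ without knowing $S$. For each node $y$ of the path, the simulation determines the set $A_y$ passed to layer $j$, if layer $j$ is called there. If the analyst takes that path, the real run agrees with the simulation until it halts.

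For each critical path, form the following *candidate* sets:

- the sets $A_y$, for $y$ on the path;
- the sets $\{|w|\ge17\}$, where $w$ is obtained from zero by at most $288b_j$ steps of the form
$$w\leftarrow w\pm\frac{\tau}{4p_j}\,\phi_y\,1_{A_y\cap\{|w|<17\}},\qquad y\text{ on the path}.$$

The candidates do not depend on $S$. Their total number is at most
$$2^{b_j}\big(k+(2k+1)^{288b_j}\big)\le(3k)^{290b_j}.$$
By the choice of $m_j$, the batch misrepresents some candidate with probability at most $\beta/(4F)$. There are at most $\sum_j2r_j\le2F$ batches in all. So, except with probability $\beta/2$, no batch misrepresents any of its candidates.

Suppose the epoch ends with a switch by layer $j$ at $u$. Step 3 ran $r_jb_j$ times, so $u$ is at distance at least $r_jb_j$ from $v$. If $\mathrm{rk}_j(u)=\mathrm{rk}_j(v)$, then $u\in W$, and the whole epoch took place on a critical path. The batch was spoiled during the epoch, so by Lemma C.2 it misrepresents a candidate. This is a contradiction. ∎

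Rank never increases along the walk. So with probability at least $1-\beta$, the event $G$ holds and each layer $j$ makes at most $\mathrm{rk}_j(\text{root})$ switches. If $T$ contains no $(r_j,b_j)$-thicket, this number is less than $r_j$. This proves Theorem 2.3. ∎

### C.2 Proof of Theorem 2.1

Let $\Lambda=\mathrm{polylog}(nk/\beta)\ge1$ be sufficiently large. For each $\tau=2^{-J}\le1/2$ with $n\tau^2\ge\Lambda$, create a copy of Layered Sample Splitting with $R=\lfloor n\tau^2/\Lambda\rfloor$ and failure probability $\beta/\log_2(2n)$. There are at most $\log_2(2n)$ copies. By Theorem 2.3 and the choice of $\Lambda$, each needs at most $n/\log_2(2n)$ records, so we can give them disjoint data.

Use the copy with the smallest $\tau$ that has not halted, and report its answer with $\alpha_t=(J+1)\tau$. If no copy remains, report $[0,1]$. The data of a copy are untouched until it starts. Part 1 therefore follows from Theorem 2.3 and a union bound. The running time is polynomial because each holdout receives at most $k+B=k+O(n^2)$ pairs.

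For part 2, consider the copy with parameter $\tau$. It has $R\ge n\tau^2/(2\Lambda)$. If $T$ contains one of this copy's $(r_j,b_j)$-thickets, then
$$\Delta_n(T)\ge\min\left\{\frac R{\tau n},\sqrt{\frac Rn},1\right\}\ge\frac\tau{2\Lambda}.$$
Let $\tau^*$ be the power of two in $(2\Lambda\Delta_n(T),\,4\Lambda\Delta_n(T)]$. If $\tau^*>1/2$, the claim is trivial because every $\alpha_t$ is at most $1$.

Otherwise the copy with parameter $\tau^*$ exists, because $\Delta_n(T)\ge1/\sqrt n$, and $T$ contains none of its thickets. When that copy starts, the analyst follows a subtree of $T$, which contains none either. By Theorem 2.3, the copy never halts, outside its failure event. Hence all $\alpha_t\le\tau^*\log_2(2n)$. ∎

### C.3 Proof of Theorem 3.1

Let $\lambda=\lceil2\log_2k\rceil+C_0$ for a large integer constant $C_0$. Let $\mu$ be the maximum in (1).

If $\mu\le\sqrt{\lambda/n}$, the first query suffices. Take it to be a coin with mean $1/2\pm c'/\sqrt n$, with a random sign. For a small constant $c'$, the two laws of the sample are within total variation distance $1/3$. So the error is at least $c'/\sqrt n$ with probability at least $1/3$.

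Otherwise, fix an $(r,b)$-thicket attaining $\mu$. Then $r>\lambda$ and $r^2b\le k$. We use queries with values in $[-1,1]$, which costs a factor of two.

**Parameters.** Let $c_0=2^{-16}$, and set
$$
N=2^\lambda-1,\qquad \rho=\left\lfloor\frac r{\lambda+1}\right\rfloor,\qquad L=rb,\qquad K=\rho L,\qquad h=\min\{b,\lceil n/\rho\rceil\},
$$
$$
\gamma=\frac{c_0}{\sqrt h},\qquad \Theta=4\gamma\sqrt{K\lambda},\qquad p=\min\left\{1,\frac{\rho h}{20n}\right\}.
$$
Note that $\rho^2\lambda h\le K\le k$ and $\lambda h\le L\le N$. Since $\rho\ge r/(2\lambda+2)$,
$$
p\gamma=c_0\min\left\{\frac1{\sqrt h},\frac{\rho\sqrt h}{20n}\right\}
=\Omega\left(\min\left\{1,\sqrt{\frac\rho n},\frac{\rho\sqrt b}n\right\}\right)=\Omega(\mu/\lambda).
$$
As $\Delta_n(T)\le2\mu$, it suffices to force error $p\gamma/2$.

**The walk.** Unfolding Definition 1.2 gives marked nodes arranged as a complete $2^b$-ary tree of depth $r$. The successors of a marked node are pairwise incomparable descendants at distance at least $L$.

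The walk has $\rho$ rounds, each using $\lambda+1$ levels of marked nodes. The first $\lambda$ moves of a round have $2^{b\lambda}\ge(N+1)^h$ possible outcomes. Fix a map from these outcomes onto the subsets of $[N]$ of size at most $h$. We say that the moves *signal* the corresponding subset. The last move of the round goes to the first successor. The first $L$ nodes visited during that move are *test nodes*, and they form a *stretch*.

Distinct stretches are disjoint, and there are at most $\sum_{i\le\rho}2^{b\lambda i}\le2^L$ of them. A test node $v$ determines all the signals above it. Let its *mask* $M_v$ be their union, so $|M_v|\le\rho h$.

**The population.** Independently for each test node $v$, draw $\theta_v$ uniformly from $[-1/2,1/2]$. Given $\theta_v$, draw independent $u_{v,i}\in\{-1,1\}$ with mean $\theta_v$ for $i\in[N]\setminus M_v$. Set $u_{v,i}=0$ for $i\in M_v$.

The record of user $i$ is $(i,(u_{v,i})_v)$. The distribution $\mathcal D$ gives mass $p/N$ to each user's record and mass $1-p$ to an all-zero record. The query at a test node $v$ reads coordinate $v$, and all other queries are zero. The queries are thus fixed, and only $\mathcal D$ is random.

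Define
$$\psi_{v,i}=\frac{u_{v,i}}{1+u_{v,i}\theta_v},\qquad \chi(\theta)=1-4\theta^2 .$$
Given $\theta_v$, the $\psi_{v,i}$ are independent, have mean zero, and lie in $[-2,2]$. They vanish for $i\in M_v$.

Let $v_1,\dots,v_K$ be the test nodes visited, and abbreviate the subscript $v_t$ to $t$. Let $\mathrm{clip}_\gamma$ denote projection onto $[-\gamma,\gamma]$.

---

**Algorithm 3** A tracing strategy with a queue

Every user starts with score $Z_i=0$. A user is *pending* if it has been accused but is not yet masked. In each round:

1. Signal $h$ pending users, or all of them if there are fewer.
2. At each test node $v_t$ of the stretch, let $a_t$ be the mechanism's answer divided by $p$, and put
$$e_t=\chi(\theta_t)\,\mathrm{clip}_\gamma(a_t-\theta_t).$$
Call $t$ *active* if at most $h$ users are pending before this test. If $t$ is active, add $e_t\psi_{t,i}$ to $Z_i$ for every unaccused $i$, and then accuse every $i$ with $|Z_i|>\Theta$.

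---

**Conditioning.** Let $I$ be the set of users in the sample. The sampled indices are independent of $(\theta,u)$. By Markov's inequality, $|I|\le\rho h/2$ with probability at least $0.9$. Fix such indices, and fix the mechanism's coins.

Let $\mathcal F_t$ be generated by the complete records of the users in $I$, together with $(\theta_s,(u_{s,i})_i)$ for $s\le t$. Then $v_t$, $a_t$, and the accused and pending sets before test $t$ are $\mathcal F_{t-1}$-measurable.

The blocks $(\theta_v,(u_{v,i})_i)$ remain independent across $v$ given the sampled records, and $v_t$ has not been visited before. Hence, given $\mathcal F_{t-1}$:

- the variable $\theta_t$ has density $\pi_t(\theta)\propto\prod_{i\in I}(1+u_{t,i}\theta)$ on $[-1/2,1/2]$;
- given $\theta_t$ as well, the $u_{t,i}$ with $i\notin I\cup M_t$ are independent signs with mean $\theta_t$.

This conditioning accounts for everything the mechanism knows about future queries.

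**Four likely events.** For large $C_0$, each of the following events has probability at least $0.99$.

*(E1) No user outside $I$ is accused.* The score of such a user is a martingale with increments bounded by $2\gamma$. By the maximal form of Azuma's inequality, the failure probability is at most $2Ne^{-\Theta^2/(8\gamma^2K)}=2Ne^{-2\lambda}$.

*(E2) For all $t$, $|\mathcal D[\phi_t]/p-\theta_t|\le\gamma/2$.* The difference equals $\frac1N\sum_i(u_{t,i}-\theta_t)$. Users in $I\cup M_t$ contribute at most $3k/N\le\gamma/4$ in absolute value. By Hoeffding's inequality, the others contribute more than $\gamma/4$ with probability at most $2e^{-N\gamma^2/32}$. We take a union bound over $t$, using $\gamma^2\ge c_0^2/k$ and $N\ge2^{C_0-1}k^2$.

*(E3) On every stretch, $\sum_v\chi(\theta_v)\ge L/128$.* We have $\Pr[\chi(\theta_v)\le2^{-6}]\le2^{-6}$. The probability that this occurs at half or more of the nodes of a given stretch is at most $2^L2^{-3L}$. There are at most $2^L$ stretches.

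*(E4) For every stretch $y_1,\dots,y_L$ and all sets $P_1\subseteq\dots\subseteq P_L\subseteq[N]$ with $|P_L|\le h$,*
$$\sum_{s=1}^L\Big|\sum_{i\in P_s}\psi_{y_s,i}\Big|\le6L\sqrt h .$$
There are at most $2^L$ stretches, at most $(NL+1)^h\le2^{2L}$ chains of sets, and $2^L$ choices of signs for the inner sums. For each combination, Hoeffding's inequality bounds the probability that the signed sum exceeds $6L\sqrt h$ by $e^{-4.5L}$. So (E4) fails with probability at most $e^{-L}$.

**Accurate answers correlate with the sample.** We have $\pi_t'(\theta_t)/\pi_t(\theta_t)=\sum_{i\in I}\psi_{t,i}$. As a function of $\theta_t$, the quantity $e_t$ is Lipschitz and vanishes at $\pm1/2$. Integration by parts and $|\chi'|\le4$ give
$$
\mathbb E\Big[e_t\sum_{i\in I}\psi_{t,i}\,\Big|\,\mathcal F_{t-1}\Big]
=-\mathbb E\Big[\frac{\partial e_t}{\partial\theta_t}\,\Big|\,\mathcal F_{t-1}\Big]
\ge\mathbb E\big[\chi(\theta_t)1\{|a_t-\theta_t|<\gamma\}\,\big|\,\mathcal F_{t-1}\big]-4\gamma .
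$$
Define
$$
Y=\sum_{t\text{ active}}e_t\sum_{i\in I}\psi_{t,i},\qquad
U=\sum_{t\text{ active}}\chi(\theta_t)1\{|a_t-\theta_t|<\gamma\}.
$$
Whether $t$ is active is $\mathcal F_{t-1}$-measurable. Summing over $t$ gives
$$\mathbb EU\le\mathbb EY+4c_0K.\tag{2}$$

**The total correlation is small.** Let $P_t$ be the set of pending users in $I$ before test $t$. Masked users contribute zero to $Y$, and the contributions of unaccused users are recorded in their scores. So, with $Z_i$ the final scores,
$$Y=\sum_{i\in I}Z_i+\sum_{t\text{ active}}e_t\sum_{i\in P_t}\psi_{t,i}.$$

Scores are frozen on accusation, so $|Z_i|\le\Theta+2\gamma$. From $K\ge\rho^2\lambda h$ we get $\Theta\le4c_0K/(\rho h)$. Since $|I|\le\rho h/2$, the first sum is at most $3c_0K$.

Within a stretch, the active tests form a prefix. On that prefix the sets $P_t$ increase and have size at most $h$. So on (E4), the second sum is at most $\rho\cdot\gamma\cdot6L\sqrt h=6c_0K$. It is always at most $2\gamma hK$, and $2\gamma he^{-L}\le c_0$.

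Thus $\mathbb EY\le10c_0K$, and (2) gives $\mathbb EU\le14c_0K$.

**Conclusion.** To each round containing an inactive test, assign the $h$ users signaled at the start of the next round. If it is the last round, assign $h$ users who are still pending. These sets are disjoint, and on (E1) they lie in $I$. Since $|I|\le\rho h/2$, at least $\rho/2$ rounds are entirely active.

Suppose every answer has error less than $p\gamma/2$ and (E1)–(E3) hold. By (E2), $|a_t-\theta_t|<\gamma$ for all $t$. By (E3), $U\ge(\rho/2)(L/128)=K/256$. Markov's inequality bounds the probability of this by $256\cdot14c_0<0.06$.

So all answers have error less than $p\gamma/2$ with probability at most $0.1+0.03+0.06<2/3$. ∎
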